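# On the Number of Evaders That a Reachable Set Represents in Visibility-Based Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer can guarantee sight of a target by keeping the target's entire reachable set in view. We ask how many actual targets, scattering from one point, are as hard to watch simultaneously as this set. We consider holonomic agents in a planar polygonal environment, possibly with holes, over a finite horizon $T$. If three evaders can be tracked at speed $s$, then an open-loop path of speed $2s$ tracks the reachable set, and hence any number of evaders. For two evaders, no finite factor suffices. If $n\ge3$ evaders can be tracked, then the reachable set can be tracked at the same speed with a time lag of $2T/(n+1)$. The order $T/n$ is optimal over all environments. Without a lag, the worst-case speed factor lies between $1+\Omega(1/n)$ and $1+O(\log n/n)$. Around a single corner, it is $1+\Theta(1/n^2)$.

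## I. Introduction

A mobile camera is often responsible for a group. People leave a vehicle, or animals leave an enclosure, and all of them should stay in view as they disperse among obstacles. The camera can react to each member of the group. It can also ignore their motion and watch every place where one of them could be. The second policy needs no measurements after the start, but it may need more speed.

Zou, Emadi and Bhattacharya [1] use the second policy against one evader. They maximize the time for which a pursuer keeps the evader's reachable disc in view around a corner. Zou and Bhattacharya [2] complete the synthesis, in which the optimal paths consist of segments and spiral arcs. Along such an arc, the pursuer guards against a different escape route at every instant, although one evader can take only one of them. This suggests our question: *how many evaders does the reachable set stand for?*

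Tracking among obstacles goes back to [3]. Conditions for tracking and for escape are derived from the game at a corner in [4]. An open-loop game is solved numerically in [5], and the feedback game is studied in [6], [7]. Teams of guards are considered in [8]. We know of no earlier bound that relates the tracking of finitely many evaders to the tracking of their reachable set in a general environment.

The closest results come from geometry. By Krasnosel'skii's theorem [9], a compact planar set is star-shaped if every three of its points are visible from a common point. Our Theorem 3 is a counterpart for a moving observer, and it also rests on Helly's theorem. Lipschitz selections [10] and core-sets [11] are other settings where a few convex constraints approximately decide all of them. An online problem of following nested convex sets is studied in [12]. For one corner, Icking, Klein and Ma [13] find a path that reaches each line of sight within a factor $1.21218\ldots$ of its distance. The spiral arcs of [1], [2] satisfy the same differential equation as that path.

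This paper makes three contributions. First, around a corner, we show that $n$ evaders determine the speed needed for the reachable set up to a factor $1+\Theta(1/n^2)$ in the worst case. Second, in any polygonal environment, we show that three evaders determine it up to a factor 2, and that two give no bound. Third, we show that $n\ge 3$ evaders represent the reachable set up to a worst-case lag of exact order $T/n$. The upper bounds do not depend on the number or the size of the obstacles.

Section II defines the two tracking problems. Section III treats a corner, and Section IV treats general environments. Section V concludes.

## II. Problem Statement

The free space $F\subset\mathbb R^2$ is a closed, connected polygonal region with finitely many edges. It may be unbounded or have holes. We assume that it is a surface with boundary, so there are no pinch points or walls of zero thickness. Two points *see* each other if the segment joining them lies in $F$.

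The pursuer starts at $p_0$. All evaders start at a point $e_0$ visible from $p_0$, and have speed at most 1. The reachable set $R(t)$ consists of the points within path distance $t$ of $e_0$. The game lasts for a time $0<T<\infty$. An *$s$-path* is an $s$-Lipschitz path on $[0,T]$ that starts at $p_0$.

- We say that *$n$ evaders can be tracked at speed $s$* if some nonanticipative strategy responds to any $n$ evader paths with an $s$-path that sees all $n$ evaders at all times.
- We say that *the reachable set can be tracked at speed $s$ with lag $\delta$* if there is an $s$-path $p$ such that $p(t)$ sees all of $R(t-\delta)$ for $\delta\le t\le T$.

A lag $\delta$ excuses the pursuer from watching an outer rim of width $\delta$. Equivalently, the evaders wait for a time $\delta$ before they scatter.

Let $s_n$ be the infimum of the speeds at which $n$ evaders can be tracked. Let $s_\infty$ be the corresponding infimum for the reachable set with no lag, which is the requirement in [1], [2]. An empty infimum is $\infty$. Then $s_1\le s_2\le\dots\le s_\infty$.

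If a $\lambda s$-path $p$ has no lag and $\lambda\ge1$, then $p(t/\lambda)$ is an $s$-path with lag $(\lambda-1)T$. Therefore,

$$\text{if lag }\delta\text{ is impossible at speed }1,\text{ then }s_\infty\ge1+\delta/T. \tag{1}$$

Our upper bounds use only fixed evader paths. They remain valid if the pursuer of the $n$ evaders is told their paths in advance.

## III. Tracking Several Evaders Around a Corner

In this section, $F$ is a sector $\Phi'\le\phi\le\Phi$ with vertex $O$, where $\phi$ is the polar angle and $\pi<\Phi-\Phi'<2\pi$. The star region $S^*$ consists of $O$ and the points with $\Phi-\pi\le\phi\le\Phi'+\pi$. Its points see all of $F$, so we stop every pursuer path when it first enters $S^*$.

By symmetry, we may assume $\phi(p_0)<\Phi-\pi$. Until it stops, a pursuer at $p$ sees exactly $O$ and the points with $\phi\le\phi(p)+\pi$. If $e_0=O$, an evader escapes at once. Otherwise, we rotate and rescale so that $e_0=(1,0)$. The largest angle in $R(t)$ is then $\min(\Phi,\arcsin t)$ for $t<1$, and $\Phi$ for $t>1$. We write $\nu(\alpha)=(-\sin\alpha,\cos\alpha)$.

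### A. A Fan of Evaders

**Theorem 1.** *Around a corner, for every $n\ge3$,*
$$s_\infty\le s_n\sec\frac{\pi}{2(n-1)}.$$

*Proof.* Suppose that $n$ evaders can be tracked at speed $s$. Put $\theta=\pi/(2n-2)$ and $\lambda=\sec\theta$. Assume first that $T\ne1$.

For $k=0,\dots,n-2$, evader $k$ runs in the direction $\nu(k\theta)$ and stops if it meets the wall. Its polar angle never decreases. It reaches any angle $\alpha\le\Phi$ in $[k\theta,(k+1)\theta]$ at time
$$\frac{\sin\alpha}{\cos(\alpha-k\theta)}\le\lambda\sin\alpha .$$
If $T<1$, the last evader runs to a point of $R(T)$ with the largest angle. If $T>1$, it runs to $O$ and then along the wall $\phi=\Phi$.

Let $q$ be an $s$-path that sees these evaders. Then $q(\lambda t)$ sees $R(t)$ whenever $t<1$ and $\lambda t\le T$. Moreover, $q(T)$ sees $R(T)$, and $q(t)\in S^*$ for $t>1$. Hence $q(\min(\lambda t,T))$ is a $\lambda s$-path with no lag.

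For $T=1$, apply this to horizons increasing to 1 and use the Arzelà–Ascoli theorem. Visibility is preserved under limits. ∎

For small $n$, the path of [13] does better. If one evader can be tracked at speed $s$, then the line of sight needed at time $t$ is within distance $st$ of $p_0$. Following that path therefore gives $s_\infty\le1.2122\,s_1$ around a corner.

### B. Optimality of the Rate

**Theorem 2.** *There is a constant $c>0$ such that, for every $n\ge1$, some game around a corner with $T=2$ has the following property. At speed 1, $n$ evaders can be tracked, but the reachable set cannot be tracked with lag $c/n^2$. In particular, $s_n\le1$ and $s_\infty\ge1+c/(2n^2)$.*

*Proof.* Choose $u_1\in(\pi/4,\pi/2)$ with $\sin u_1\cos u_1=\sqrt2-1$. Take $\Phi'=-\pi$ and $\Phi=\pi/4+u_1$. We describe the pursuer by $z=-p$, whose polar angle is the largest angle that the pursuer sees.

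*Step 1: a reference path.* Solve
$$\frac{du}{d\alpha}=1-\tan\alpha\cot u,\qquad u(\pi/4)=u_1,$$
backwards to $\alpha=0$. While $0\le\alpha<u<\pi/2$, the right side lies in $(0,1]$. So the solution exists on $[0,\pi/4]$ and satisfies $\alpha+u_1-\pi/4\le u\le u_1$.

For $0\le t\le t_1=1/\sqrt2$, let $q(t)$ have polar angle $\alpha=\arcsin t$ and radius $\cos\alpha\cos u$. Differentiation gives $\dot q=\nu(\alpha+u)$. Thus $q$ has unit speed and turns at the bounded rate $\kappa=\dot\alpha+\dot u\ge1$.

After $t_1$, let $q$ keep the velocity $\nu(\Phi)$. By the choice of $u_1$, it reaches the ray of angle $\Phi$ at time 1. It passes the angle $\alpha\in[\pi/4,\pi/2]$ at time $1-D\tan(\Phi-\alpha)$, where $D=\cos^2u_1/\sqrt2$. This is early enough if
$$G(\alpha)=\sin\alpha-1+D\tan(\Phi-\alpha)\ge0 .$$
The derivative $G'$ has the sign of $\cos\alpha\cos^2(\Phi-\alpha)-D$. The product here is log-concave and equals $D$ at $\pi/4$, so $G$ first increases and then decreases. Since $G(\pi/4)=0<G(\pi/2)$, we have $G\ge0$. Hence $z=q$ tracks the reachable set with no lag.

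We start the pursuer slightly farther out, at $-p_0=(1+\xi_0)q(0)$. The number $\xi_0>0$ is fixed in Step 3.

*Step 2: the reachable set needs a lag of order $\xi_0$.* Suppose that a 1-path $p$ has lag $\delta<1$, and put $\zeta(t)=-p(t+\delta)$. Then $\zeta\cdot\nu(\alpha)\ge0$ on $[0,t_1]$, and $\zeta(1)\cdot\nu(\Phi)=0$.

Define $w>0$ by $w(0)=1$ and $\dot w=-w\kappa\cot u$ on $[0,t_1]$, and keep it constant afterwards. The derivative of $w\dot q$ is $-(w\kappa/\sin u)\,\nu(\alpha)$ before $t_1$, and zero afterwards. Since $q\cdot\nu(\alpha)=0$ on $[0,t_1]$, integration by parts gives
$$0\ge\int_0^1w\,\dot q\cdot(\dot\zeta-\dot q)\,dt\ge-\dot q(0)\cdot(\zeta(0)-q(0)).$$
The point $\zeta(0)$ is within $\delta$ of $(1+\xi_0)q(0)$. Therefore,
$$\delta\ge\xi_0\sin u(0)\cos u(0). \tag{2}$$

*Step 3: a strategy against $n$ evaders.* All constants in this step are independent of $n$. Divide $[1/2,t_1]$ into $N$ blocks of small length $h$. The pursuer maintains a number $\xi\in[0,h^2]$ and uses two kinds of motion.

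To *slide* is to follow $z=(1+\xi)q$ with $\dot\xi=M\xi$. The constant $M$ is chosen so that $M|q|\sin u\ge2$ on $[0,t_1]$. A sliding pursuer sees all of $R(t)$. For small $h$, its speed satisfies
$$|\dot z|^2=(1+\xi)^2-2M\xi(1+\xi)|q|\sin u+M^2\xi^2|q|^2\le1 .$$

The sliding velocity is $\dot q+O(h^2)$, and $\kappa\ge1$. Its variance over a block is therefore at least $2c_1h^2$, for a constant $0<c_1\le1$. So the displacement over the block has length at most $h-c_1h^3$.

Since $|q|\le1$, the pursuer can instead cross the block at constant velocity and end with $\xi$ smaller by $c_1h^3$ than sliding would give, or with $\xi=0$ if that value is negative. We call this a *shortcut*. During a shortcut, $z=q+O(h^2)$, so the angle of $z$ is at least $\alpha-C_1h^2$ for a constant $C_1$.

Suppose that an evader $e$ is hidden at a time $t$ during a shortcut. Its angle lies in $[\alpha-C_1h^2,\alpha]$, and $|e(t)|\le2$. Thus $\nu(\alpha)\cdot(e(t)-e_0)\ge t-2C_1h^2$. By the evader's speed bound, the vector $g=2(e(1/2)-e_0)$ satisfies $|g|\le1$ and $\nu(\alpha)\cdot g\ge1-4C_1h^2$. It follows that
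$$|\nu(\alpha)-g|\le\sqrt{8C_1}\,h .$$
The first coordinate of $\nu(\alpha)$ is $-t$. Hence each evader makes shortcuts unsafe in a bounded number of blocks, and these blocks are known at time $1/2$.

Take $N$ to be a large constant multiple of $n$, so that at least half of the blocks are safe. The pursuer takes shortcuts in those blocks and slides at all other times before $t_1$. Put $\xi_0=e^{-M}c_1h^2/10$.

The quantity $e^{-Mt}\xi$ is constant during sliding. Each shortcut reduces it by at least $e^{-M}c_1h^3$, or to zero. Since $Nh>1/5$, we obtain $\xi\le h^2$ throughout and $\xi(t_1)=0$. The pursuer then follows $q$, and it never loses an evader.

Finally, $\xi_0$ has order $1/n^2$, so (2) and (1) complete the proof. ∎

## IV. Tracking Several Evaders in a General Environment

In a general environment, $R(t)$ can have arbitrarily many pockets, and a fan of evaders misses most of them. We use convexity to select the places that matter.

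### A. Convexity and Deadlines

Let $X$ be the universal cover of $F$, with its path metric $d$. By the Cartan–Hadamard theorem, $X$ is a CAT(0) space [14, Ch. II.4]. Such spaces were used for pursuit games in [15]. The space $X$ is two-dimensional, and its closed balls are compact. Its geodesics are polygonal and bend only at boundary vertices, through an interior angle greater than $\pi$.

A set is *convex* if it contains the geodesic between any two of its points. We use the following facts from [14, Ch. II.1–II.2] and [16, Thm. 1.1].

1. Geodesics are unique, and local geodesics are geodesics.
2. The distance between two constant-speed geodesics is a convex function of the parameter.
3. Along a unit-speed geodesic $g$, the function $d(o,g(\sigma))^2-\sigma^2$ is convex for every point $o$.
4. (Helly) Finitely many convex subsets of $X$ have a common point if every three or fewer of them do.

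Call a geodesic *straight* if it has no bend. Let $V(x)$ be the set of points joined to $x\in X$ by a straight geodesic. The next statement is standard for simple polygons.

**Proposition 1.** *The set $V(x)$ is closed and convex.*

*Proof.* We have $y\in V(x)$ exactly when $d(x,y)$ equals the Euclidean distance between the projections of $x$ and $y$. This is a closed condition.

Let $w\notin V(x)$, and let $v$ be the first bend of $[x,w]$. Prolong $[x,v]$ straight beyond $v$ as far as possible, obtaining a closed convex set $\rho$. The angle at $v$ exceeds $\pi$, so $\rho$ enters the interior of $X$ there. Let $\chi$ be the part of $\rho$ from $v$ to the next boundary point, or to infinity.

Since $X$ is a simply connected surface, $\chi$ separates it into two sides. By convexity, $[x,w]\cap\rho=[x,v]$. Thus $[x,w]$ changes sides exactly once, and $x$ and $w$ lie on different sides.

Let $U$ be the component of $X\setminus\rho$ that contains $w$. A straight geodesic from $x$ either lies in $\rho$ or meets $\rho$ only at $x$. In the second case, it stays on the side of $x$. Hence $V(x)\subset X\setminus U$.

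The set $X\setminus U$ is convex, because a geodesic that entered and left $U$ would leave $\rho$ and return to it. So $V(x)$ is an intersection of convex sets. ∎

Lift the segment $[p_0,e_0]$ to $X$, and keep the names of its endpoints. Let $B_t$ be the closed ball of radius $t$ about $e_0$ in $X$, and put
$$K_t=\bigcap_{x\in B_t}V(x).$$
These sets are closed and convex, they decrease with $t$, and $p_0\in K_0$. A point of $K_t$ projects to a point that sees $R(t)$.

When a pursuer sees an evader at all times, the lines of sight form a homotopy in $F$, which lifts to $X$. Therefore, if $n$ evaders can be tracked at speed $s$, then for any $n$ evader paths $e_i$ in $X$, there is an $s$-path in $X$ with $p(t)\in\bigcap_iV(e_i(t))$ for all $t$.

The next proposition shows that one deadline for the whole reachable set can be enforced by two evaders.

**Proposition 2.** *Suppose that three evaders can be tracked at speed $s$. Let $(t_j,r_j)\in[0,T]^2$ be finitely many pairs. Suppose that for every choice of $x_j,x_j'\in B_{r_j}$, some $s$-path satisfies $p(t_j)\in V(x_j)\cap V(x_j')$ for all $j$. Then some $s$-path satisfies $p(t_j)\in K_{r_j}$ for all $j$.*

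*Proof.* Three evaders can reach any three points of $B_T$. So any three of the sets $V(x)$, $x\in B_T$, intersect.

We strengthen the conditions one at a time. Suppose that the hypothesis holds with the conditions for $j<k$ replaced by $p(t_j)\in K_{r_j}$. Fix the points $x_j,x_j'$ for $j>k$. Let $C$ be the set of values $p(t_k)$ over all $s$-paths that satisfy the conditions for $j\ne k$.

The set $C$ is compact by the Arzelà–Ascoli theorem. It is convex, because pointwise geodesic interpolation of two paths preserves the speed bound by fact 2, and the conditions by Proposition 1. By assumption, $C$ meets $V(x)\cap V(x')$ for all $x,x'\in B_{r_k}$.

Thus every three members of the family $\{C\}\cup\{V(x):x\in B_{r_k}\}$ intersect. Helly's theorem and compactness give $C\cap K_{r_k}\ne\emptyset$. The fixed points were arbitrary, so the induction continues. ∎

### B. Three Evaders

**Theorem 3.** *In every polygonal environment, if three evaders can be tracked at speed $s$, then the reachable set can be tracked at speed $2s$ with no lag. Hence $s_\infty\le2s_3$.*

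*Proof.* Proposition 2, applied to the single pair $(t,t)$, gives $d(p_0,K_t)\le st$ for every $t\le T$. We must meet all these deadlines with one path. The case $s=0$ is immediate, so let $s>0$. We work backwards in time within the nonempty sets
$$A_t=\{y\in K_t: d(p_0,y)\le\sqrt2\,st\}.$$

We claim that for $0\le t'<t$, every $y\in A_t$ is within $2s(t-t')$ of a point of $A_{t'}$. Put $r=st$ and $r'=st'$. If $t'=0$, take $p_0$. If $d(p_0,y)\le\sqrt2\,r'$, take $y$ itself.

Otherwise, choose $z\in K_{t'}$ with $d(p_0,z)\le r'$. The geodesic $[z,y]$ lies in $K_{t'}$ and contains a point $y'$ with $d(p_0,y')=\sqrt2\,r'$. Put $a=d(z,y')>0$ and $b=d(y',y)>0$. Apply fact 3 with $\sigma=0$ at $y'$, and compare the slopes on the two sides:
$$\frac{2r^2-b^2-2r'^2}{b}\ \ge\ \frac{2r'^2-(r'^2-a^2)}{a}\ \ge\ 2r'.$$
Hence $2r^2\ge2r'^2+2r'b+b^2\ge2(r'+b/2)^2$. This gives $b\le2(r-r')$, as claimed.

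Given finitely many times, apply the claim in decreasing order of time and join the resulting points by geodesics. We obtain a $2s$-path with $p(t)\in K_t$ at those times. The $2s$-paths form a compact set, and each condition is closed. So one path satisfies all the conditions. ∎

### C. Many Evaders

**Theorem 4.** *In any polygonal environment, suppose that $n\ge3$ evaders can be tracked at speed $s$.*

*(a) The reachable set can be tracked at speed $s$ with lag $2T/(n+1)$.*

*(b) If $n\ge6$ and $m=\lfloor n/2\rfloor-1$, it can be tracked with no lag at speed*
$$m^{1/m}\,\frac{m+1}{m-1}\,s=\Big(1+(2+o(1))\frac{\ln n}{n}\Big)s .$$

*Proof.* (a) Put $k=\lfloor n/2\rfloor$ and $\delta=T/(k+1)\le2T/(n+1)$. Let $t_j=r_j=j\delta$. Assigning one pair of evaders to each $j=1,\dots,k$ verifies the hypothesis of Proposition 2. So some $s$-path has $p(t_j)\in K_{t_j}$ for $0\le j\le k$.

Replace this path by geodesics between these times, and let it rest after $t_k$. The sets are nested and convex, so the new path stays in $K_{t_j}$ during $[t_j,t_{j+1}]$. Its lag is $\delta$.

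(b) We use geometrically spaced deadlines and let each pair of evaders serve many of them. Put $\lambda=m^{1/m}$ and $\beta=(m+1)/(m-1)$. For an integer $J$, let
$$t_0=r_0=T,\qquad t_j=T\lambda^{-j},\quad r_j=t_j/\beta\quad(1\le j\le J).$$
One pair serves $j=0$. Each of $m$ further pairs serves one residue class modulo $m$ among the other indices. This is feasible, because a point of $B_{r_{j+m}}$ and a point of $B_{r_j}$ are at distance at most
$$r_{j+m}+r_j=(1-1/m)\,t_j=t_j-t_{j+m}.$$

Proposition 2 and geodesic interpolation give an $s$-path $q$ with $q(T)\in K_T$ and $q(t)\in K_{t/(\lambda\beta)}$ for $t\ge t_J$. The path $q(\min(\lambda\beta t,T))$ has speed at most $\lambda\beta s$ and lies in $K_t$ for $t\ge t_J$. Let $J\to\infty$ and take a convergent subsequence. ∎

In particular, $s_n\to s_\infty$. The optimal control problem of [1] is thus the limit of the feedback game as the number of evaders grows.

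### D. Environments with Pockets

We now show that the number three in Theorem 3 and the order $T/n$ in Theorem 4(a) are optimal. Both examples use small pockets to impose prescribed half-plane constraints on the pursuer.

**Proposition 3.** *Let $Q$ be a convex polygon, $Z$ a compact subset of its interior, and $\eta>0$. Let $H_i$ be finitely many closed half-planes. Suppose that each $\partial H_i$ crosses the interior of an edge of $Q$ transversally at a point $v_i$, and that these points are distinct. Then one can attach disjoint triangles $\Delta_i=v_ia_ib_i$ to $Q$, each lying within distance $\eta$ of $v_i$, so that in the resulting simple polygon:*

1. *every point of $Z\cap H_i$ sees all of $Q\cup\Delta_i$;*
2. *the tip $a_i$ is visible only from $H_i$.*

*Proof.* Choose $b_i\in H_i$ on the same edge, near $v_i$. Then choose $a_i\in\partial H_i$ outside $Q$, much nearer to $v_i$. Let $W_i\subset H_i$ be the convex cone with apex $a_i$ spanned by $v_i$ and $b_i$. Near $a_i$, the polygon coincides with $W_i$. This proves the second assertion.

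We have $W_i=H_i\cap H_i'$, where $H_i'$ is a half-plane bounded by the line $a_ib_i$. As $a_i\to v_i$, it tends to the inner half-plane of the edge. So we may assume $Z\subset H_i'$. A segment from $Z\cap H_i$ to $\Delta_i$ then stays in $W_i$, meets the edge within $[v_i,b_i]$, and lies in $Q\cup\Delta_i$. ∎

**Proposition 4.** *There is a game in a simple polygon with $s_2\le1$ and $s_\infty=\infty$.*

*Proof.* Let $Q$ be an equilateral triangle of inradius 10, centered at $p_0=e_0=0$. Let $u_1,u_2,u_3$ be the counterclockwise unit directions of its edges. Attach a pocket to edge $i$ for the half-plane $H_i=\{x:x\cdot u_i\ge1/6\}$, with $\eta=1$ and $Z$ the unit disc.

For $T=12$, all three tips lie in $R(T)$. Since $u_1+u_2+u_3=0$, the half-planes have no common point. So no point sees $R(T)$.

Against two evaders, let $d_i(t)$ be the Euclidean distance from $\Delta_i$ to the nearer evader, and put $\theta_i=\max(0,1-d_i)$. The pursuer takes the position $p=\frac13\sum_i\theta_iu_i$, which lies in $Z$ and moves at speed at most 1. The pockets are more than 2 apart, so at most two of the $\theta_i$ are positive. If an evader is in $\Delta_i$, then $p\cdot u_i\ge\frac13(1-\frac12)=\frac16$, and the evader is visible. ∎

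The last example is a slalom. The reachable set forces the pursuer through every gate, while an actual evader can enforce only one.

**Theorem 5.** *There is a constant $c>0$ such that, for every $n\ge1$, some game in a simple polygon with $O(n)$ vertices has the following property. At speed 1, $n$ evaders can be tracked, but the reachable set cannot be tracked with lag $cT/n$. In particular, $s_n\le1$ and $s_\infty\ge1+c/n$.*

*Proof. Step 1: the environment.* Put
$$N=128n+1,\qquad h=\frac{\sqrt{450}-\sqrt{445}}{N+2},\qquad t_i=\sqrt{445}+ih,$$
$$\gamma=\frac1{5\sqrt n},\qquad A=\frac{\gamma h}8,\qquad \ell=\frac{n\gamma^2h}2=\frac h{50},\qquad\eta=\frac\ell5 .$$
Let $L=t_0+2/\gamma$, $Q=[-1,L]\times[-4,4]$ and $Z=[0,22]\times[-1,1]$. Take $p_0=(0,0)$, $e_0=(L-21,0)$ and $T=22$.

For $1\le i\le N$, put $\sigma_i=(-1)^i$ and $y_i=\sqrt{t_i^2-441}\in[2,3]$. The point $v_i=(L,-\sigma_iy_i)$ is at distance $t_i$ from $e_0$. Let $H_i=\{f_i\ge0\}$, where
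$$f_i(x,y)=\sigma_iy+\gamma_i(x-t_i)-A,\qquad\gamma_i=\frac{y_i+A}{L-t_i}.$$
Then $f_i(v_i)=0$. Since $2/\gamma-1\le L-t_i\le2/\gamma$, we have $\gamma\le\gamma_i\le2\gamma$.

Two more points $v_\pm=(L,\mp3)$ are at distance $t_{N+2}$ from $e_0$. With $x_*=t_{N+2}-\ell-\eta$, their half-planes are
$$H_\pm=\Big\{\pm y+\frac{3(x-x_*)}{L-x_*}\ge0\Big\}.$$
Attach the $N+2$ pockets by Proposition 3.

*Step 2: lag $\ell/2$ is impossible.* Suppose that a 1-path $(x(t),y(t))$ has lag $\ell/2$, and put $\tau=\ell/2+\eta$. The tip $a_i$ lies in $R(t_i+\eta)$, so the pursuer is in $H_i$ at time $t_i+\tau$. Since $x(t)\le t$,
$$\sigma_i\,y(t_i+\tau)\ge A-2\gamma\tau\ge A/2 .$$
Between two consecutive such times, $y$ changes by at least $A$. Hence $x$ increases by at most $\sqrt{h^2-A^2}\le h-A^2/(2h)$. The total loss is at least $(N-1)A^2/(2h)=2\ell$. Therefore,
$$x(t_{N+2}+\tau)\le t_{N+2}+\tau-2\ell<x_* .$$
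At this time, the pursuer must be in $H_+\cap H_-\subset\{x\ge x_*\}$. This is a contradiction.

*Step 3: a strategy against $n$ evaders.* Call $i\in\{1,\dots,N\}$ *active* if some evader is within $2h+\eta$ of $v_i$ at time $t_{i-1}$. If one evader activated $i<j$, we would have
$$|v_i-v_j|\le(j-i)h+4h+2\eta<6(j-i)h .$$
On the other hand, $\sqrt{t^2-441}$ has derivative at least 7 on $[t_0,t_{N+2}]$, so $|v_i-v_j|\ge y_j-y_i\ge7(j-i)h$. Thus at most $n$ indices are active.

The pursuer keeps $y=0$ outside $[t_0,t_{N+1}]$. It takes $y(t_i)=2A\sigma_i$ at active indices and $y(t_i)=0$ at the others, with linear interpolation. It takes $\dot x=\sqrt{1-\dot y^2}$. This strategy is nonanticipative, and it stays in $Z$.

We have $|\dot y|\le\gamma/2$, and $\dot y\ne0$ on at most $2n$ intervals of length $h$. Hence
$$t-x(t)\le2nh\cdot\gamma^2/4=\ell .$$
Along the path, $0\le\dot f_i\le3\gamma$, so the pursuer never leaves $H_i$ after entering it. It remains to check that each pocket is visible whenever it can be occupied.

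- If $i$ is active, no evader can be in $\Delta_i$ before $t_i-\eta$. At that time, $f_i\ge A-2\gamma\ell-3\gamma\eta>0$.
- If $i$ is not active, no evader can be in $\Delta_i$ before $t_{i+1}$. At that time, $f_i\ge-3A+\gamma(h-\ell)>0$.
- No evader can be in $\Delta_\pm$ before $t_{N+2}-\eta$. From that time on, $y=0$ and $x\ge x_*$.

By Proposition 3, every evader is always visible. Since $\ell/2=h/100$ has order $T/n$, the theorem follows from Step 2 and (1). ∎

## V. Conclusion

We compared the task of keeping a reachable set in view with the task of tracking $n$ evaders from a common start. In planar polygonal environments, three evaders account for at least half of the speed that the reachable set requires, while two give no bound. At equal speed, $n\ge3$ evaders account for the reachable set up to a worst-case lag of order $T/n$. Around one corner, the order improves to $T/n^2$. Feedback therefore saves little speed against a large group, however many obstacles there are.

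Two quantities remain undetermined. We have not shown that the factor 2 in Theorem 3 is optimal. Also, our bounds on the worst-case value of $s_\infty/s_n-1$ in general environments differ by a factor of order $\log n$.
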